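# A Short Proof that Evading Randomized Classifiers is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

When a randomized classifier is represented in a parity basis, deciding whether an adversary can evade it is NP-complete. Li and Vorobeychik proved this by a reduction from three-dimensional matching. We give a two-paragraph proof directly from 3SAT. It uses one fact about parities: a random subset of a nonempty set has even size with probability one half. We also examine their approximation theorem for the same problem. It is false as printed, but under the hypothesis used in its proof, a one-line recurrence computes an exactly optimal evasion.

## 1 Introduction

A spam filter or intrusion detector faces adversaries who modify their inputs to avoid inspection. Li and Vorobeychik [1] let the defender randomize, and write the probability of inspection as a combination of parity functions. Their method repeatedly computes the adversary's best response. Their main complexity result, which is the subject of this note, is that the associated decision problem, EVASION, is NP-complete [1, Theorem 3.2].

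Earlier work offers two routes to this result. The first, taken in [1], starts from three-dimensional matching. It uses the same incidence matrix as the proof by Berlekamp, McEliece and van Tilborg that decoding linear codes is hard [2]. The second, also familiar from coding theory [3], starts from MAX-CUT and assigns one parity function to each edge. This is the shortest argument we know of.

Both routes leave substantial work to a cited theorem. The first needs the construction that makes three-dimensional matching hard [4]. The second is immediate only because MAX-CUT is itself a special case of EVASION, so it assumes that optimizing sums of parities is hard. A standard proof of that assumption passes from satisfiability through not-all-equal satisfiability to a graph construction [5].

We avoid these intermediate problems by letting the defender test the parity of a random subset of a random clause. The ingredients are classical. The parity fact is the *random subsum principle* [6], which also underlies the folklore replacement of a three-literal clause by seven linear equations. Selecting one literal per variable by a cardinality bound is the usual way to express satisfiability as a hitting set problem. Our observation is that the two together already give an instance of EVASION, with nonnegative, normalized coefficients and a fixed threshold.

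We make three contributions: 1) a short proof that EVASION is NP-complete, assuming only the NP-completeness of 3SAT; 2) a counterexample to the approximation guarantee in [1, Theorem 3.3], and a proof that no other algorithm can meet it unless P = NP; and 3) an exact algorithm under the hypothesis that the proof of that guarantee uses.

## 2 Model

We use the model of [1]. There are $n$ binary features, and we identify a vector in $\{0,1\}^n$ with the set of features on which it equals 1.

### 2.1 Attacker Model

An attacker has a preferred input $x$ and may submit any $x'$ within Hamming distance $k$ of it. The submission is inspected with probability $q(x')$. Given $q$, $x$, $k$ and a rational threshold $\lambda$, the problem *EVASION* asks whether some $x'$ satisfies

$$q(x')\le\lambda \qquad\text{and}\qquad \|x-x'\|\le k.$$

In the optimization version, the attacker maximizes $\Delta(x')=q(x)-q(x')$ subject to $\|x-x'\|\le k$. The optimal value is $\Delta^*$.

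### 2.2 Defender Model

For a set $S$ of features, the parity basis function with *inputs* $S$ is

$$\phi_S(z)=\tfrac12\left(1+(-1)^{|S\cap z|}\right).$$

The defender's policy is $q=\sum_S\alpha_S\phi_S$, given by the list of its nonzero rational coefficients. The linear program in [1] requires $\alpha_S\ge0$ and $\sum_S\alpha_S\le1$, and all the instances we construct satisfy both conditions. When the coefficients sum to 1, they form a probability distribution, and

$$q(z)=\Pr_{S\sim\alpha}\big[\,|S\cap z|\text{ is even}\,\big]. \tag{1}$$

Using $\pm1$-valued parities, or dropping the constant function $\phi_\emptyset$, changes $q$ by an increasing affine map. For EVASION this only moves the threshold.

## 3 Computing an Optimal Evasion

### 3.1 Hardness

We begin with the main theorem.

**Theorem 3.1** ([1, Theorem 3.2]). *EVASION is NP-complete.*

The complete proof is in Appendix A. The attacker submits a set of literals, and the defender tests the parity of a random subset of a random clause. A clause that the attacker misses always triggers inspection, and a clause that the attacker meets triggers it half the time. Reaching the threshold $1/2$ therefore means meeting every clause.

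### 3.2 Approximation

Theorem 3.3 of [1] states that if every basis function has at most $c$ inputs, then the algorithm ApproxEvasion finds a feasible $x'$ with $\Delta(x')\ge\Delta^*/(1+\epsilon)$ in time $\mathrm{poly}(n,1/\epsilon,2^c)$. Our construction, with edges in place of clauses, rules out any such algorithm for $c=2$ unless P = NP.

**Proposition 3.2.** *Suppose that every basis function has at most two inputs. Then EVASION remains NP-complete and, unless P = NP, no algorithm guarantees $\Delta(x')\ge\Delta^*/(1+\epsilon)$ in time polynomial in the input size and $1/\epsilon$.*

ApproxEvasion also has a separate problem. It treats feature sets of similar value as interchangeable, although they may use different amounts of the budget $k$.

**Proposition 3.3.** *There is an instance with four features and one input per basis function on which ApproxEvasion returns a value below $\Delta^*/(1+\epsilon)$.*

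The proof in [1, Appendix B] gives $c$ a different meaning from the statement. Join two features whenever they are inputs to a common basis function, and call the connected components *groups*. That proof takes $c$ to be the size of the largest group. Under this hypothesis, no approximation is needed.

**Theorem 3.4.** *Suppose that every group has at most $c$ features. Then a feasible $x'$ with $\Delta(x')=\Delta^*$ can be computed in $\mathrm{poly}(n,2^c)$ arithmetic operations.*

The algorithm is the standard dynamic program for dividing a budget among independent projects (see, e.g., [7]). These three results are proved in Appendix B. None of them is needed for Theorem 3.1.

## 4 Conclusions

The hardness of evasion follows directly from 3SAT once the defender's coefficients are read as a probability distribution. Hardness persists with two inputs per basis function. When the groups of interacting features are small, an optimal evasion can be computed exactly.

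# Appendices

## A Hardness

The only result we assume is that 3SAT is NP-complete [8, 4]. This is the problem of deciding whether a conjunction of clauses, each with at most three literals, is satisfiable.

**Theorem A.1.** *EVASION is NP-complete.*

*Proof.* The problem is in NP, with $x'$ as the certificate. Given a 3SAT formula on variables $y_1,\dots,y_k$, view its clauses as sets of literals and add the $k$ clauses $\{y_i,\bar y_i\}$. Take the $2k$ literals as features, with $x=\emptyset$ and budget $k$, so that the attacker chooses a set $x'$ of at most $k$ literals. Such a set meets all the added clauses exactly when it contains one literal of each variable. Hence the attacker can meet every clause if and only if the formula is satisfiable.

Draw a uniformly random clause $C$, then a uniformly random subset $S\subseteq C$, and let $\alpha$ be the distribution of $S$. Each clause has at most eight subsets, so $\alpha$ can be listed in polynomial time. If $x'$ misses $C$, then $|S\cap x'|=0$ is even. Otherwise it is even with probability $1/2$, since toggling a fixed element of $C\cap x'$ in $S$ reverses the parity. By (1),

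$$q(x')=\tfrac12+\tfrac12\Pr_C\big[x'\cap C=\emptyset\big]. \tag{2}$$

Thus $q(x')\le1/2$ if and only if $x'$ meets every clause, and $\lambda=1/2$ completes the reduction. □

## B Approximation

**Proposition B.1.** *Suppose that every basis function has at most two inputs. Then EVASION remains NP-complete and, unless P = NP, no algorithm guarantees $\Delta(x')\ge\Delta^*/(1+\epsilon)$ in time polynomial in the input size and $1/\epsilon$.*

*Proof.* It is NP-complete to decide whether a graph with $m\ge1$ edges has a vertex cover of size at most $k$ [4]. Take the vertices as features and $x=\emptyset$, and define $\alpha$ as above with the edges as clauses. Every basis function has at most two inputs. By (2), $q(x')\le1/2$ exactly when $x'$ is a vertex cover, which proves the first claim.

Equation (2) also shows that $2m\Delta(x')$ is the number of edges that $x'$ covers. Run the supposed algorithm with $\epsilon=1/m$. If a cover of size at most $k$ exists, the output covers at least $m/(1+1/m)>m-1$ edges, so it is a cover. Checking the output therefore decides the vertex cover problem in polynomial time. □

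**Proposition B.2.** *There is an instance with four features and one input per basis function on which ApproxEvasion returns a value below $\Delta^*/(1+\epsilon)$.*

*Proof.* ApproxEvasion [1, Algorithms 3–7] keeps a sorted list of sets of at most $k$ features, starting from the empty set. As in its analysis, the value of a set is the decrease in $q$ obtained by flipping it. For each feature in turn, the algorithm adds all feasible extensions of the listed sets by that feature. After each group it scans the list upward, keeping the first entry and each entry whose value exceeds $1+\epsilon/(2n)$ times the last value kept. It also discards values above $q(x)$, of which there are none here. It returns the best surviving set.

Take $n=4$, $k=2$, $x=\emptyset$, $\epsilon=1/5$, and

$$q=\tfrac1{200}\left(20\phi_{\{1\}}+30\phi_{\{2\}}+51\phi_{\{3\}}+60\phi_{\{4\}}\right).$$

Each feature is its own group, and the trimming factor is $1.025$. In units of $1/200$, the run is as follows.

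| Feature added | Values kept | Value trimmed |
|---|---|---|
| 1 | 0, 20 | none |
| 2 | 0, 20, 30, 50 | none |
| 3 | 0, 20, 30, 50, 71, 81 | 51 |
| 4 | 0, 20, 30, 50, 60, 71, 80, 90 | 81 |

At the third step, $\{3\}$ is discarded in favor of $\{1,2\}$, which cannot be extended. The output has value 90. The feasible set $\{3,4\}$ has value 111, and $111/1.2=92.5>90$. □

**Theorem B.3.** *Suppose that every group has at most $c$ features. Then a feasible $x'$ with $\Delta(x')=\Delta^*$ can be computed in $\mathrm{poly}(n,2^c)$ arithmetic operations.*

*Proof.* We may assume $k\le n$. Let $g_1,\dots,g_r$ be the groups, and let $d(T)=q(x)-q(x\oplus T)$ be the gain from flipping the features in $T$. Each basis function depends on at most one group, so $d(T)=\sum_i d(T\cap g_i)$.

For $0\le b\le k$, let $D_i(b)$ be the largest gain from at most $b$ flips within $g_1\cup\dots\cup g_i$. Then $D_0(b)=0$, and separating the flips in $g_i$ from the others gives

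$$D_i(b)=\max_{T\subseteq g_i,\ |T|\le b}\big\{d(T)+D_{i-1}(b-|T|)\big\}.$$

We have $D_r(k)=\Delta^*$, and tracing back the maximizers yields $x'$. There are at most $n(n+1)$ entries to compute, each a maximum of at most $2^c$ terms. Each term requires evaluating $q$, which has at most $n2^c$ basis functions. The total is $\mathrm{poly}(n,2^c)$ operations. □
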